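# The Optimal Generalization Bound for Balanced Multi-Task Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Balanced Multi-Task Learning (BMTL) applies a convex increasing function $h$ to the training loss of each task and minimizes the average. Existing bounds for this objective either fail to use all the data jointly or pay heavily for the curvature of $h$. In this paper, we determine the best possible bound in terms of the Rademacher complexity of the pooled sample. Up to universal constants, it is an explicit modulus of $h$. The characterization holds for every continuously differentiable convex increasing $h$, every number of tasks, every sample size and every value of the complexity. The same modulus is the minimax excess risk once the complexity is at least of order $1/n$, where $n$ is the sample size per task. For the exponential transformation with temperature $T$, we obtain a closed form, which replaces the rate $m^{-1/2}$ of Liang and Zhang (2020) for $m$ linear tasks by $(mn)^{-1/2}$ at fixed $T$. Our lower bound also shows that their general bound fails at small temperatures.

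## 1. Introduction

Multi-task learning (Caruana, 1997) trains related tasks together, and these tasks are often unequally difficult. To give the harder tasks more weight, Liang and Zhang (2020) proposed the BMTL framework, which minimizes the average of transformed training losses. Similar objectives occur in tilted risk minimization over groups (Li et al., 2021) and in group-fair learning (Cousins, 2021).

The main theorem of Liang and Zhang is a generalization bound for $h(z)=e^{z/T}$. We group the available analyses into the task-level approach, the per-task approach and the smoothness approach. The first two do not exploit all $mn$ data points jointly. The third pays for the worst-case curvature of $h$. None of them comes with a matching lower bound for this objective.

In this paper, we identify the optimal bound. We define a rate function $\Psi$ from the first and second differences of $h$ and prove three results.

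1. The largest uniform deviation of the BMTL objective from its mean, over problems of pooled complexity at most $r$, is of order $\Psi(r)$ (Theorem 1).
2. For the exponential transformation, $\Psi$ has a closed form that is sharp jointly in $r$, $n$ and $T$. The generalization gap of the BMTL solution itself attains it (Theorem 2).
3. No learner that selects from the model class can guarantee an excess risk of smaller order than $\Psi(r)$, and BMTL attains this order for $r\ge 1/(2n)$ (Theorem 3).

## 2. Preliminaries

There are $m$ tasks. Task $i$ has $n$ data points $(\mathbf x^i_j,y^i_j)$ drawn from a distribution $\mu_i$, and all $mn$ points are independent. The parameters $\Theta$ range over a set $\mathcal C$, the learning function of task $i$ is $f_i(\cdot;\Theta)$, and the loss $l$ takes values in $[0,1]$. A *problem* is a choice of $l$, $(f_i)$, $\mathcal C$ and $(\mu_i)$. As usual, we assume that suprema over $\mathcal C$ can be restricted to a countable subset.

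Write $\ell_{ij}(\Theta)=l(f_i(\mathbf x^i_j;\Theta),y^i_j)$ and
$$
\hat R_i=\frac1n\sum_{j=1}^n\ell_{ij},\qquad R_i=\mathbb E\hat R_i,\qquad
\hat R_h=\frac1m\sum_{i=1}^m h(\hat R_i),\qquad R_h=\frac1m\sum_{i=1}^m h(R_i).
$$
Throughout, $h$ is convex, nondecreasing and continuously differentiable on $[0,1]$. This covers every transformation allowed in the BMTL framework. The BMTL solution $\hat\Theta$ is a minimizer of $\hat R_h$ over $\mathcal C$, assumed to exist whenever it is mentioned.

With independent uniform signs $\sigma_{ij}$, the *pooled complexity* and the *uniform deviation* are
$$
\mathfrak R=\mathbb E\sup_{\Theta\in\mathcal C}\frac1{mn}\sum_{i,j}\sigma_{ij}\ell_{ij}(\Theta)\in[0,\tfrac12],
\qquad
D=\mathbb E\sup_{\Theta\in\mathcal C}\big\{\mathbb E\hat R_h(\Theta)-\hat R_h(\Theta)\big\}.
$$
Jensen's inequality gives $R_h\le\mathbb E\hat R_h$, so a bound on $D$ yields a generalization bound. For $h(z)=z$, the classical result is $D\le2\mathfrak R$. It underlies the theory of the direct sum objective (e.g., Maurer et al., 2016).

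The letters $c,C$ denote positive universal constants, and $\asymp$ denotes equality up to such constants. When $h(z)=e^{z/T}$, we write $\nu=h'(1)=e^{1/T}/T$.

### 2.1 The Task-Level Approach

Liang and Zhang (2020) bound $D$ using one sign $\sigma_i$ per task. For $h(z)=e^{z/T}$ and a loss that is $\rho$-Lipschitz in its first argument, their Theorem 3 states that, with probability at least $1-\delta$,
$$
R_h\le\hat R_h+8\rho\nu\,\mathfrak S+\sqrt{\frac{\eta^2mn}{2}\ln\frac1\delta},\tag{1}
$$
where
$$
\mathfrak S=\mathbb E\sup_{\Theta\in\mathcal C}\frac1{mn}\sum_i\sigma_i\sum_jf_i(\mathbf x^i_j;\Theta),\qquad \eta=\frac2me^{1/T}\big(e^{1/(nT)}-1\big).
$$
For linear models with $\|\Theta\|_F\le\beta$, they obtain the complexity term $8\rho\nu\beta/\sqrt m$. However, this term does not decrease with $n$.

### 2.2 The Per-Task Approach

Cousins (2021) and Súkeník and Lampert (2022) bound the error of each task separately and pass these bounds through the objective. Cousins et al. (2024) sharpen this method by restricting the class used for each task. The approach applies to very general objectives, but it charges every task an error of order at least $n^{-1/2}$, however many tasks there are.

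### 2.3 The Smoothness Approach

Maurer and Pontil (2019) prove a symmetrization inequality for nonlinear statistics with small mixed differences, which is the closest general result. For the exponential BMTL objective with $n\ge2$, their Theorem 2 gives a bound of order
$$\nu\big(1+m\min\{n,1/T\}\big)\mathfrak G,$$
where $\mathfrak G\ge c\mathfrak R$ is the Gaussian analogue of $\mathfrak R$.

A stronger baseline follows by linearizing $h$ and applying the vector contraction inequality of Maurer (2016). For twice differentiable $h$, it gives
$$
\mathbb E\sup_{\Theta\in\mathcal C}(R_h-\hat R_h)\le\big(4\|h'\|_\infty+2\|h''\|_\infty\big)\mathfrak R.\tag{2}
$$
We include the short derivation in the appendix. However, (2) is vacuous when $h''$ is unbounded, and we will see that its dependence on $T$ is not optimal.

## 3. Optimal Bounds for Balanced Multi-Task Learning

In this section, we first describe two ways in which BMTL can overfit and then show that they determine the worst case. The appendix contains all proofs.

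### 3.1 Analysis on the Sources of Overfitting

The first source is memorization. A class of complexity $r$ can lower every training loss by $r$ while leaving the expected losses almost unchanged. This lowers the objective by up to $h(1)-h(1-r)$.

The second source exists only for nonlinear $h$. Allowing the losses of each task to shift by a constant $\epsilon$ costs a complexity of only about $\epsilon/\sqrt n$. Such a shift moves the sampling noise of the task to a place where $h$ has a different slope, and it can be chosen after the noise is seen. The gain is a second difference of $h$, with one step equal to the shift and the other equal to the noise level.

### 3.2 The Rate Function

For $x\in[0,1]$, define the noise level
$$
s_n(x)=\min\big\{v(x),\sqrt{v(x)/n}\big\},\qquad v(x)=\min\{x,1-x\}.
$$
For $\epsilon\ge0$, let
$$
\Omega(\epsilon)=\max\Big\{[h(y+s)-h(y-s)]-[h(x+s)-h(x-s)]\Big\},
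$$
where the maximum is over $0\le x\le y\le1$ with $y-x\le\epsilon$ and $0\le s\le\min\{s_n(x),s_n(y)\}$. The use of a step that shrinks near the endpoints follows the moduli of Ditzian and Totik (1987). The *rate function* is
$$
\Psi(r)=h(1)-h(1-r)+\Omega(r\sqrt n),\qquad 0\le r\le\tfrac12 .
$$
It is nondecreasing and depends only on $h$ and $n$.

### 3.3 Generalization Bound

**Theorem 1.** *The following statements hold for every $h$ and all $m,n\ge1$.*

*(a) Every problem satisfies $D\le C\Psi(\mathfrak R)$. Moreover, for $\delta\in(0,1)$, with probability at least $1-\delta$, all $\Theta\in\mathcal C$ satisfy*
$$
R_h(\Theta)\le\hat R_h(\Theta)+C\Psi(\mathfrak R)+\big(h(1)-h(1-\tfrac1n)\big)\sqrt{\frac n{2m}\ln\frac1\delta}.
$$

*(b) For every $r\in(0,\frac12]$, there is a problem with $\mathfrak R\le r$ and $D\ge c\Psi(r)$.*

**Remark 1.** The constants do not depend on $h$, and no second derivative is needed. In particular, the theorem covers the polynomial transformations that Liang and Zhang left for future work. The confidence term is at most $h'(1)\sqrt{\ln(1/\delta)/(2mn)}$.

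For the exponential transformation, the lower bound also holds without centering and at the BMTL solution itself.

**Theorem 2.** *Let $h(z)=e^{z/T}$. For all $T>0$, $n\ge1$ and $r\in(0,\frac12]$,*
$$
\Psi(r)\asymp\Phi(r):=\nu\left[\min\{r,T\}+\frac{\min\{r\sqrt n,\,T\}}{\sqrt{1+nT}}\right].
$$
*Moreover, for all sufficiently large $m$, there is a problem with $\mathfrak R\le r$ and*
$$\mathbb E\big[R_h(\hat\Theta)-\hat R_h(\hat\Theta)\big]\ge c\,\Phi(r).$$

**Remark 2.** The ratio $\Phi(r)/r$ is largest as $r\to0$. Hence the best coefficient in a bound that is linear in $\mathfrak R$ is of order
$$\nu\sqrt{\min\{n,\,1+1/T\}}.$$
We also have $\Phi(r)\le\nu(r+\sqrt{T/n})$, so the extra factor disappears once $r\ge\sqrt{T/n}$.

The example behind Theorem 2 has the following consequence.

**Corollary 1.** *Inequality (1) does not hold for all $T$, even if $8$ is replaced by another constant. For a sufficiently large fixed $n$ and $T=1/n$, there are linear problems with the clipped hinge loss in which it fails at $\hat\Theta$ with probability tending to one as $m\to\infty$.*

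### 3.4 Excess Risk Bound

We next ask whether another algorithm could do better. Let $\mathcal E(\Theta)=R_h(\Theta)-\inf_{\mathcal C}R_h$. Define
$$J_n=\sup\big\{\mathbb Eh(\bar Z)-h(\mathbb E\bar Z)\big\},$$
where $\bar Z$ ranges over averages of $n$ i.i.d. variables in $[0,1]$. This is the plug-in bias familiar from nested stochastic optimization (Hu et al., 2020).

**Theorem 3.** *The following statements hold for every $h$, $n\ge1$ and $r\in(0,\frac12]$.*

*(a) For every $m\ge2$, there is a finite family of problems with $\mathfrak R\le r$, differing only in their distributions, such that every possibly randomized learner with values in $\mathcal C$ has $\mathbb E\mathcal E\ge c\Psi(r)$ on one of them.*

*(b) If $\mathfrak R\le r$, then $\mathbb E\mathcal E(\hat\Theta)\le C\Psi(r)+J_n$. For all sufficiently large $m$, some problem with $\mathfrak R\le r$ has $\mathbb E\mathcal E(\hat\Theta)\ge c(\Psi(r)+J_n)$.*

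*(c) We have $J_n\le C\Psi(1/(2n))$. Hence, for $m\ge2$ and $r\ge1/(2n)$, the worst-case minimax excess risk is of order $\Psi(r)$, and BMTL attains it.*

### 3.5 Relation to Existing Studies

For a $\rho$-Lipschitz loss, we show in the appendix that
$$\mathfrak R\le3\rho\,\mathfrak S.\tag{3}$$
When $T\ge1$, we have $\Phi(r)\le2\nu r$, so Theorems 1 and 2 imply (1) up to a constant. This range includes the value $T=50$ used in the experiments of Liang and Zhang. The failure at small $T$ comes from the last contraction step of their proof, which removes the loss from $n$ terms that share one sign.

For their linear class, our complexity term is
$$C\rho\nu\beta\sqrt{\frac{\min\{n,\,1+1/T\}}{mn}}.$$
Its order is never larger than $\rho\nu\beta/\sqrt m$, and at fixed $T$ it is smaller by a factor of order $\sqrt n$.

For every $h$, the definition gives $\Psi(r)\le h'(1)(r+\sqrt{2/n})$. Since $\mathfrak R$ is at most the average of the per-task complexities, Theorem 1 recovers the Lipschitz form of the per-task bound up to a constant.

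Compared with (2), Theorem 2 lowers the factor $1/T$ to at most $1/\sqrt T$. The gain over both approaches can be polynomial. For $T=n^{-1/2}$ and $\mathfrak R=1/n$, bound (2) and the Lipschitz per-task bound are both of order at least $\nu n^{-1/2}$, whereas the optimal complexity term is of order $\nu n^{-3/4}$.

## 4. Conclusion

We have shown that one explicit function $\Psi$ gives the optimal Rademacher bound on the uniform deviation of the BMTL objective, for every admissible transformation. Our constants are not explicit, and we make no optimality claim for the confidence term. Two questions remain for future work. For general $h$, the lower bound in Theorem 1 concerns $D$, and the uncentered gap may be smaller. For $r<1/(2n)$, we have not determined how much of the bias $J_n$ a different learner can remove.

## Appendix

### Notation and Known Results

For a finite set $A\subset\mathbb R^N$, let $b(A)=\mathbb E\sup_{t\in A}\langle\sigma,t\rangle$ and $g(A)=\mathbb E\sup_{t\in A}\langle\gamma,t\rangle$. Here $\sigma$ is a vector of independent signs and $\gamma$ is a standard Gaussian vector. We write $\|\cdot\|_{\psi_2}$ for the subgaussian norm and use the following results.

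* **(F1)** There are sets $A_1,A_2$ with $A\subset A_1+A_2$, $\sup_{t\in A_1}\|t\|_1\le Cb(A)$ and $g(A_2)\le Cb(A)$ (Bednorz and Latała, 2014, Theorem 1.1).
* **(F2)** A centered process on $A$ with $\|X_t-X_u\|_{\psi_2}\le K\|t-u\|_2$ satisfies $\mathbb E\sup_AX_t\le CKg(A)$. This is Talagrand's comparison theorem (Vershynin, 2018, Corollary 8.6.3).
* **(F3)** Independent centered variables satisfy $\|\sum_iY_i\|_{\psi_2}^2\le C\sum_i\|Y_i\|_{\psi_2}^2$ (Vershynin, 2018, Proposition 2.6.1).
* **(F4)** If $F$ is $1$-Lipschitz for the Euclidean norms, then $g(F(A))\le g(A)$. This follows from the Sudakov–Fernique inequality (Vershynin, 2018, Theorem 7.2.11).
* **(F5)** If $G_1,\dots,G_M$ are $K$-Lipschitz functions of $\gamma$, then $\mathbb E\max_kG_k\le\max_k\mathbb EG_k+K\sqrt{2\ln M}$ (Boucheron et al., 2013, Theorem 5.5 and Section 2.5).

We equip $[0,1]$ with the metric $d(x,y)=\big|\int_x^yv(t)^{-1/2}dt\big|$. By concavity, $v(x+\theta(y-x))\ge(1-\theta)v(x)$ for $\theta\in[0,1]$. Integrating over $\theta$ gives
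$$d(x,y)\le\frac{2|y-x|}{\sqrt{v(x)}}\qquad(0<x<1).\tag{4}$$

The function $s_n$ is also concave. A step $s$ that is allowed at $x$ and $y$ is therefore allowed at every point between them. Cutting $[x,y]$ into equal parts gives
$$\Omega(k\epsilon)\le k\,\Omega(\epsilon)\qquad(k=1,2,\dots).\tag{5}$$

### Lemma 1 and Its Proof

The upper bound rests on splitting $h$ into a part of small oscillation, a smooth part and a rough part of small slope.

**Lemma 1.** *Let $r\in(0,\frac12]$, $B=\Psi(r)$, $\lambda=B/r$ and $W(x)=10B\sqrt{n/v(x)}$, with $W(0)=W(1)=\infty$. Then $h=h_0+h_1+h_2$ with continuously differentiable functions satisfying*

1. $\int_0^1|h_0'|\le3B$;
2. $0\le h_1'\le\lambda$ *and* $|h_1'(x)-h_1'(y)|\le6\lambda d(x,y)+4\lambda/\sqrt n$ *for all* $x,y$;
3. $|h_2'|\le\min\{\lambda,W\}$.

**Proof.** If $B=0$, then $h$ is constant and we take $h_0=h$. Otherwise, put $\epsilon=r\sqrt n$ and $a=1/(4n)$. Then $B/\epsilon=\lambda/\sqrt n$, and (5) gives $\Omega(t)\le B(1+t/\epsilon)$ for all $t\ge0$.

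*Step 1: the interior.* Let $0<x<y<1$ and $w=\min\{s_n(x),s_n(y)\}$. Since $w\le x$, concavity gives $s_n(x-w/2)\ge s_n(x)/2\ge w/2$. In the same way, $s_n(y+w/2)\ge w/2$. We use these two centers with step $w/2$ in the definition of $\Omega$. By convexity,
$$
w\,(h'(y)-h'(x))\le[h(y+w)-h(y)]-[h(x)-h(x-w)]\le\Omega(y-x+w).
$$
Hence
$$
h'(y)-h'(x)\le\frac Bw+\frac\lambda{\sqrt n}\Big(1+\frac{y-x}w\Big).\tag{6}
$$

Now let $a\le x<y\le1-a$, and cut $[x,y]$ at the points $2^{-k}$ and $1-2^{-k}$, $k\ge1$. On a piece $[x',y']$, let $v'$ and $w'$ be the minima of $v$ and $s_n$. Then $v\le2v'$ on the piece, and $w'\ge\frac12\sqrt{v'/n}$ because $v'\ge a$. Therefore
$$
\frac B{w'}\le2B\sqrt{\frac n{v'}},\qquad \frac{y'-x'}{w'}\le2\sqrt{2n}\,d(x',y').
$$
Summing a geometric series on each side of $1/2$ shows that the sum of $(v')^{-1/2}$ over the pieces is at most $5(v(x)^{-1/2}+v(y)^{-1/2})$. Every piece other than the first and the last has $y'-x'=v'\ge w'$, so $1\le(y'-x')/w'$ on those pieces. Adding (6) over the pieces gives
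$$
h'(y)-h'(x)\le W(x)+W(y)+6\lambda d(x,y)+2\lambda/\sqrt n.\tag{7}
$$

*Step 2: the endpoints.* Let $\alpha=\min\{\epsilon,a\}$. The step $a/2$ is allowed at the centers $a/2$ and $a/2+\alpha\le3/8$. Thus
$$
B\ge\int_0^\alpha\big(h'(a+t)-h'(t)\big)dt\ge\alpha\big(h'(a)-h'(\alpha)\big)+\int_0^\alpha\big(h'(\alpha)-h'(t)\big)dt .
$$
Both terms on the right are nonnegative, so the last integral is at most $B$. Also $h'(a)-h'(\alpha)\le\lambda/\sqrt n$, since either $\alpha=\epsilon$ or $\alpha=a$. Reflecting the two centers about $1/2$ gives
$$
\int_{1-\alpha}^1\big(h'(t)-h'(1-\alpha)\big)dt\le B,\qquad h'(1-\alpha)-h'(1-a)\le\lambda/\sqrt n.
$$

Let $[x]_\alpha$ be the point of $[\alpha,1-\alpha]$ nearest to $x$, and set $p(x)=\min\{\lambda,h'([x]_\alpha)\}$. By convexity, $h'(1-r)\le(h(1)-h(1-r))/r\le\lambda$. Hence $\int_0^1(h'-\lambda)_+\le h(1)-h(1-r)\le B$. Together with the two endpoint integrals, this gives
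$$\int_0^1|h'-p|\le3B.$$

We have $|h'([x]_\alpha)-h'([x]_a)|\le\lambda/\sqrt n$, and projecting onto $[a,1-a]$ increases neither $W$ nor $d$. So (7) yields, for all $x,y\in[0,1]$,
$$
|p(x)-p(y)|\le W(x)+W(y)+6\lambda d(x,y)+4\lambda/\sqrt n.\tag{8}
$$

*Step 3: the splitting.* Following McShane's extension formula, define
$$
\tilde p(x)=\min\Big\{\lambda,\ \inf_{0<y<1}\big[p(y)+W(y)+2\lambda/\sqrt n+6\lambda d(x,y)\big]\Big\}.
$$
This function takes values in $[0,\lambda]$ and is $6\lambda$-Lipschitz for $d$. Taking $y=x$ for the upper bound and using (8) for the lower bound gives $|\tilde p-p|\le W+2\lambda/\sqrt n$.

Let $p_2$ be $p-\tilde p$ clipped to $[-W,W]$, and let $p_1=p-p_2$. Both functions are continuous, and $|p_2|\le\min\{\lambda,W\}$. The function $p_1$ lies between $p$ and $\tilde p$, and $|p_1-\tilde p|\le2\lambda/\sqrt n$. Taking antiderivatives $h_1,h_2$ of $p_1,p_2$ and setting $h_0=h-h_1-h_2$ proves the lemma. $\square$

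### Lemma 2 and Its Proof

The next lemma accounts for the first term of $\Psi$ in all our lower bounds.

**Lemma 2.** *Let $m,n\ge1$, $r\in(0,\frac12]$ and $M=h(1)-h(1-r)$.*

*(i) There is a problem with $\mathfrak R\le r$ and $D\ge\mathbb E[R_h(\hat\Theta)-\hat R_h(\hat\Theta)]\ge M/2$.*

*(ii) There is a family as in Theorem 3(a) on which every learner has worst-case expected excess risk at least $M/2$.*

**Proof.** We may assume $M>0$. Let the inputs be uniform on $\{1,\dots,N\}$. Let each $f_i$ range freely over all maps from this set to itself, and let $l(u,y)=1-r\mathbf 1\{u=y\}$. The losses lie in an interval of length $r$, so $\mathfrak R\le r$.

For (i), take uniform labels independent of the inputs. Every hypothesis has $R_i=1-r/N$. With probability tending to one as $N\to\infty$, the inputs within each task are distinct, and then $\hat R_h(\hat\Theta)=h(1-r)$. The expected gap therefore tends to $M$.

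For (ii), label task $i$ by a map $f_i^*$, with these maps drawn independently and uniformly. The optimal value of $R_h$ is $h(1-r)$. A learner guesses the label of an unseen input with probability $1/N$, so $\mathbb ER_i\ge1-r(n+1)/N$. By Jensen's inequality, its average excess risk is at least $h(1-r(n+1)/N)-h(1-r)$, which tends to $M$.

In both cases we take $N$ large. $\square$

### Lemma 3 and Its Proof

The second term of $\Psi$ can be realized by two nearly indistinguishable Bernoulli distributions. Let $\phi(q)=\sqrt q-\sqrt{1-q}$.

**Lemma 3.** *For $r\in(0,\frac12]$, there are $0\le\epsilon\le\min\{r\sqrt n,\frac12\}$ and $0\le q_-\le q_+\le1$ such that the nondecreasing function*
$$G(q)=h\big((1-\epsilon)q+\epsilon\big)-h\big((1-\epsilon)q\big)$$
*satisfies*
$$
G(q_+)-G(q_-)\ge\frac{\Omega(r\sqrt n)}{32},\qquad\text{and}\qquad\phi(q_+)-\phi(q_-)\le\frac1{4\sqrt n}.
$$

**Proof.** The function $G$ is nondecreasing because $h$ is convex. Let $(x,y,s)$ attain $\Omega(\min\{r\sqrt n,\frac12\})$. Since $\Omega$ is constant on $[1,\infty)$, (5) shows that this value is at least $\Omega(r\sqrt n)/2$.

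Put $\epsilon=y-x$ and $u_\pm=(x\pm s)/(1-\epsilon)$. Then $1-u_\pm=(1-y\mp s)/(1-\epsilon)$, so $u_\pm\in[0,1]$. Also $G(u_+)-G(u_-)\ge\Omega(r\sqrt n)/2$.

We may assume $s>0$, as otherwise the claim is trivial. Since $s\le\sqrt{x/n}$,
$$\sqrt{x+s}-\sqrt{x-s}\le\frac{2s}{\sqrt{2x}}\le\sqrt{\frac2n}.$$
The same estimate holds with $1-y$ in place of $x$. As $1-\epsilon\ge\frac12$, we get $\phi(u_+)-\phi(u_-)\le4/\sqrt n$. Cut $[u_-,u_+]$ into $16$ intervals with equal increments of $\phi$, and let $[q_-,q_+]$ be one on which $G$ increases the most. $\square$

### Proof for Theorem 1

**Proof of (a).** By monotone convergence, we may assume that $\mathcal C$ is finite. Fix $r\in(0,\frac12]$ with $r\ge\mathfrak R$ and apply Lemma 1. The function $h_0$ contributes at most $3B$ to $D$.

*Step 1: symmetrization.* For $t=(t_{ij},t'_{ij})_{i,j}\in\mathbb R^{2mn}$, define the linear maps
$$
a_i(t)=\frac1{2n}\sum_j(t_{ij}+t'_{ij}),\qquad z_i(t)=\Big(\frac{t_{ij}-t'_{ij}}2\Big)_{j\le n},\qquad \xi_i(t)=\frac1n\langle\sigma_{i\cdot},z_i(t)\rangle .
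$$
Let $t$ lie in the cube $Q=[0,1]^{2mn}$. Then $a_i\pm\xi_i\in[0,1]$ are the two sample means obtained by swapping the pairs $(t_{ij},t'_{ij})$ according to the signs. Since $(x-y)^2\le\min\{x+y,2-x-y\}$ on $[0,1]^2$,
$$\|z_i(t)\|_2^2\le n\,v(a_i(t))\qquad(t\in Q).\tag{9}$$
In particular, $\xi_i=0$ whenever $v(a_i)=0$, and the estimates below are then trivial.

For $k=1,2$ and $t\in Q$, put
$$X^k_t=\sum_i\big[h_k(a_i+\xi_i)-h_k(a_i-\xi_i)\big].$$
Draw an independent copy of the data. Let $A\subset Q$ be the set of loss vectors of all $\Theta\in\mathcal C$ on the two samples. Jensen's inequality and invariance under the swaps give
$$
D\le3B+\frac1m\mathbb E\sup_{t\in A}(X^1_t+X^2_t),\qquad \mathbb E\,b(A)\le2mnr.\tag{10}
$$
We condition on both samples in Steps 2–4.

*Step 2: reduction to a set of small Gaussian width.* We use (F1) to discard a component of small $\ell_1$ norm, as Chu and Raginsky (2023) do. Write each $t\in A$ as $t^1+t^2$ according to (F1). Let $\pi(t)$ be $t^2$ clipped coordinatewise to $[0,1]$, and let $A'=\pi(A)\subset Q$. Since $t\in Q$, we have $\|t-\pi(t)\|_1\le\|t^1\|_1\le Cb(A)$. By (F4), $g(A')\le Cb(A)$. Each coordinate of $t$ enters exactly one of the sample means, and $|h_k'|\le\lambda$. Hence
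$$|X^k_t-X^k_{\pi(t)}|\le C\frac\lambda n\,b(A)\qquad(k=1,2).\tag{11}$$

*Step 3: the smooth part.* At any fixed point of $Q$, (F3) and (9) give $\|\xi_i\|_{\psi_2}\le C\sqrt{v(a_i)/n}$. By (4), $d(a_i-\xi_i,a_i+\xi_i)\le4|\xi_i|/\sqrt{v(a_i)}$. Property 2 of Lemma 1 therefore gives
$$\big\|h_1'(a_i+\xi_i)-h_1'(a_i-\xi_i)\big\|_{\psi_2}\le C\lambda/\sqrt n.\tag{12}$$

Take $t,u\in Q$. Let $w=u-t$, and let $w_i\in\mathbb R^{2n}$ be its block for task $i$. Then $X^1_u-X^1_t=\sum_iY_i$, where
$$
Y_i=\int_0^1\Big\{a_i(w)\big[h_1'(a_i+\xi_i)-h_1'(a_i-\xi_i)\big]+\xi_i(w)\big[h_1'(a_i+\xi_i)+h_1'(a_i-\xi_i)\big]\Big\}d\theta
$$
and the arguments of $h_1'$ are evaluated at $t+\theta w\in Q$.

We have $|a_i(w)|\le\|w_i\|_2/\sqrt{2n}$ and $\|\xi_i(w)\|_{\psi_2}\le C\|w_i\|_2/n$. With (12) and $|h_1'|\le\lambda$, this gives $\|Y_i\|_{\psi_2}\le C\lambda\|w_i\|_2/n$. The $Y_i$ are independent. They and $X^1_t$ are odd functions of the signs and hence centered. By (F3) and (F2),
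$$\mathbb E_\sigma\sup_{t\in A'}X^1_t\le C\frac\lambda n\,g(A').\tag{13}$$

*Step 4: the rough part.* Let $P$ be the Euclidean projection onto the ball of radius $rn$ centered at the origin of $\mathbb R^n$. Property 3 of Lemma 1, (4), (9) and $B=\lambda r$ give
$$
\begin{aligned}
|h_2(a_i+\xi_i)-h_2(a_i-\xi_i)|
&\le40|\xi_i|\min\big\{\lambda,B\sqrt{n/v(a_i)}\big\}\\
&\le40\lambda|\xi_i|\min\Big\{1,\frac{rn}{\|z_i\|_2}\Big\}
=\frac{40\lambda}n\big|\langle\sigma_{i\cdot},Pz_i\rangle\big|.
\end{aligned}
$$
For $\tau\in\{\pm1\}^m$, define
$$G_\tau=\sup_{t\in A'}\sum_i\tau_i\langle\gamma_{i\cdot},Pz_i(t)\rangle.$$
Writing $\gamma_{ij}=\sigma_{ij}|\gamma_{ij}|$ and applying Jensen's inequality to the magnitudes, we obtain
$$
\mathbb E_\sigma\sup_{t\in A'}\sum_i|\langle\sigma_{i\cdot},Pz_i(t)\rangle|\le\sqrt{\pi/2}\;\mathbb E\max_\tau G_\tau .
$$
The map $t\mapsto(\tau_iPz_i(t))_i$ is $1$-Lipschitz, so $\mathbb EG_\tau\le g(A')$ by (F4). Each $G_\tau$ is $rn\sqrt m$-Lipschitz in $\gamma$. Applying (F5) to these $2^m$ functions gives
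$$\mathbb E_\sigma\sup_{t\in A'}X^2_t\le C\frac\lambda n\big(g(A')+mnr\big).\tag{14}$$

*Step 5: conclusion.* Inequalities (10), (11), (13) and (14) give $D\le3B+C\lambda r\le C\Psi(r)$. If $\mathfrak R>0$, take $r=\mathfrak R$. Otherwise let $r\downarrow0$ and use $\Psi(r)\le h'(1)(1+\sqrt n)r$.

Replacing one data point changes one $\hat R_i$ by at most $1/n$. By convexity and monotonicity, it changes $\sup_\Theta(\mathbb E\hat R_h-\hat R_h)$ by at most $(h(1)-h(1-1/n))/m$. McDiarmid's inequality and $R_h\le\mathbb E\hat R_h$ give the high-probability bound.

**Proof of (b).** By Lemma 2(i), it suffices to construct a problem with $D\ge c\,\Omega(r\sqrt n)$, and we may assume that this quantity is positive. Take $\epsilon,q_\pm,G$ from Lemma 3. Let the labels be Bernoulli$(q)$, with $q$ chosen below, and set
$$f_i\equiv\theta_i,\qquad\theta\in\{0,1\}^m,\qquad l(u,y)=(1-\epsilon)y+\epsilon u.\tag{15}$$
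For any label distributions, $\mathfrak R\le\epsilon/(2\sqrt n)\le r$.

The supremum in $D$ separates over the tasks. Centered variables satisfy $\mathbb E\max\{U,V\}=\frac12\mathbb E|U-V|$. Hence, with $\bar Z$ the mean of $n$ labels,
$$D=\tfrac12\,\mathbb E\big|G(\bar Z)-\mathbb EG(\bar Z)\big|.$$

Cut $[q_-,q_+]$ at the first and last multiples of $1/n$ that it contains, if there are any. One of the at most three pieces, say $[a,b]$, has $G(b)-G(a)\ge\Omega(r\sqrt n)/96$. Whenever $k/n\in(a,b)$, both $(k-1)/n$ and $(k+1)/n$ lie in $[a,b]$.

For $0<k<n$, the probability of $\bar Z=k/n$ is largest at $q=k/n$. Stirling's bounds then give, for every $q$,
$$
\mathbb P(\bar Z=k/n)\le\sqrt{\frac n{2\pi k(n-k)}}\le\frac{k^{-1/2}+(n-k)^{-1/2}}{\sqrt{2\pi}}.
$$
Using $j^{-1/2}\le2(\sqrt j-\sqrt{j-1})$ and telescoping,
$$\mathbb P(a<\bar Z<b)\le\sqrt{2n/\pi}\,\big(\phi(b)-\phi(a)\big)\le\tfrac14 .$$

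Since $0<b\le1$, continuity in $q$ lets us choose $q$ with $\mathbb P(\bar Z\ge b)=\frac12$. Then $\mathbb P(\bar Z\le a)\ge\frac14$. As $G$ is nondecreasing, $D\ge(G(b)-G(a))/8$. $\square$

### Proof for Theorem 2

**Proof.** *Upper bound.* First, $h(1)-h(1-r)=\nu T(1-e^{-r/T})\asymp\nu\min\{r,T\}$. With $u=1-y$, the expression maximized in $\Omega(r\sqrt n)$ equals
$$
\nu T\big(1-e^{-(y-x)/T}\big)\,H,\qquad H=e^{-(u-s)/T}\big(1-e^{-2s/T}\big).
$$
The factor in front of $H$ is at most $\nu\min\{r\sqrt n,T\}$. Since $s\le u$, we have $H\le1$. If $nT\ge1$, then $s\le\sqrt{u/n}\le\sqrt{uT}\le(u+T)/2$, and so
$$
H\le\frac2{\sqrt{nT}}\,\sqrt{\frac uT}\;e^{1/2-u/(2T)}\le\frac2{\sqrt{nT}} .
$$
In both cases $H\le3/\sqrt{1+nT}$. Thus $\Psi\le3\Phi$.

*Lower bound.* It suffices to prove the statement about $\hat\Theta$, since Theorem 1(a) then gives $\Phi\le C\Psi$. Lemma 2(i) attains the first term of $\Phi$. If $T\ge1$, that term is the larger one. We therefore assume $T\le1$ and construct a problem that attains the second term.

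Let $q=\frac12\max\{T,1/n\}$ and $V=TZ/(120q)$ with $Z\sim\text{Bernoulli}(q)$. Then $0\le V\le1/60$ and $\mathbb EV=T/120$. Let $y$ be an independent uniform sign, and set
$$
\mathbf x=y\,(V,1),\qquad f_i(\mathbf x)=\langle(1,\theta_i),\mathbf x\rangle,\qquad l(u,y)=\min\{1,(1-yu)_+\}.
$$
Use this distribution for $k\le m/2$ disjoint pairs of tasks. In each pair, $\mathcal C$ allows the two values $(0,T/2)$ and $(T/2,0)$ for the parameters $\theta_i$. The loss on these tasks is $1-V-\theta_i$. The remaining tasks have $\mathbf x=0$ and hence constant loss.

The products $\sigma_iy^i_j$ are independent uniform signs. In both $\mathfrak R$ and $\mathfrak S$, each pair therefore contributes $\frac T{4mn}$ times the expected absolute value of a sum of $2n$ independent signs. Thus
$$\mathfrak R,\ \mathfrak S\le\frac{kT}{2m\sqrt n}.\tag{16}$$

For a paired task, let $\bar V_i$ be the sample mean of $V$. Put $\zeta_i=(\bar V_i-\mathbb EV)/T$ and $Y_i=1-e^{-\zeta_i}$. Then
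$$h(R_i)-h(\hat R_i)=\nu T\,e^{-1/120}\,e^{-\theta_i/T}\,Y_i .$$
The variance $\varsigma^2=\mathbb E\zeta_i^2=(1-q)/(120^2nq)$ satisfies
$$\frac1{120\sqrt{1+nT}}\le\varsigma\le\frac1{72}.$$
A binomial variable of variance $w$ has fourth central moment at most $3w^2+w$. Here $w=nq(1-q)\ge\frac14$, so $\mathbb E\zeta_i^4\le7\varsigma^4$. Hölder's inequality gives $\mathbb E|\zeta_i|\ge\varsigma/\sqrt7$, and Jensen's inequality gives $\mathbb E|\zeta_1-\zeta_2|\ge\mathbb E|\zeta_1|$. Also $|Y_i-\zeta_i|\le\zeta_i^2$, because $\zeta_i\ge-1$. With $\kappa=e^{-1/2}$, it follows that
$$
\mathbb E\max\{Y_1+\kappa Y_2,\ \kappa Y_1+Y_2\}\ge\frac{1-\kappa}2\,\mathbb E|\zeta_1-\zeta_2|-2\varsigma^2\ge\frac\varsigma{18}-2\varsigma^2\ge\frac\varsigma{36}.
$$

All hypotheses have the same value of $R_h$, so $\hat\Theta$ maximizes $R_h-\hat R_h$ in every pair. Consequently,
$$
R_h(\hat\Theta)-\hat R_h(\hat\Theta)=\frac1m\sum_{p=1}^kU_p,\qquad \mathbb EU_p\ge\frac{c\,\nu T}{\sqrt{1+nT}},\tag{17}
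$$
where the $U_p$ are bounded and i.i.d.

Take $k=\lfloor\frac m2\min\{1,r\sqrt n/T\}\rfloor$. By (16), $\mathfrak R\le r$. Once $m$ is large enough that $k\ge1$, we have $k/m\ge\frac14\min\{1,r\sqrt n/T\}$, and (17) gives the second term of $\Phi$. $\square$

### Proof for Corollary 1

**Proof.** Use the last construction with $T=1/n$ and $k=\lfloor m/2\rfloor$. The loss is monotone and $1$-Lipschitz in its first argument. By (17) and the law of large numbers, the gap at $\hat\Theta$ converges in probability, as $m\to\infty$, to a limit of at least $c\nu T/\sqrt2$. By (16), the complexity term in (1) is at most $2\nu T/\sqrt n$, and the confidence term tends to zero. For large $n$, the limiting gap exceeds any prescribed multiple of $2\nu T/\sqrt n$. $\square$

### Proof for Theorem 3

**Proof of (a).** By Lemma 2(ii), it suffices to obtain $c\,\Omega(r\sqrt n)$. We use Assouad's method. Take the model (15), form $\lfloor m/2\rfloor$ pairs of tasks, and require that exactly one task in each pair has $\theta_i=1$. A leftover task has $\theta_i=0$ and label $0$. As before, $\mathfrak R\le r$.

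In each pair, an independent fair coin decides which task has Bernoulli$(q_+)$ labels. The other task has Bernoulli$(q_-)$ labels. Setting $\theta_i=1$ on the $q_+$ task instead of the $q_-$ task adds $(G(q_+)-G(q_-))/m$ to the excess risk.

The Hellinger affinity of the two Bernoulli laws is at least
$$1-\tfrac12\big(\phi(q_+)-\phi(q_-)\big)^2\ge1-\frac1{32n}.$$
The two possible laws of the $2n$ labels of a pair thus have affinity at least $15/16$. Their total variation distance is at most $\sqrt{1-(15/16)^2}<\frac12$. The other data are independent of the coin and the data of this pair, so every learner errs on the pair with probability at least $\frac14$. Its average excess risk is at least
$$\frac{\lfloor m/2\rfloor}{4m}\big(G(q_+)-G(q_-)\big)\ge\frac{\Omega(r\sqrt n)}{384}.$$

**Proof of (b).** For every fixed $\Theta\in\mathcal C$,
$$R_h(\hat\Theta)-R_h(\Theta)\le\sup_{\mathcal C}(R_h-\hat R_h)+\hat R_h(\Theta)-R_h(\Theta).$$
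The right side has expectation at most $D+J_n$, so Theorem 1(a) gives the upper bound.

For the lower bound, part (a) supplies $c\Psi(r)$. Suppose $J_n>0$, and choose a variable $Z$ in $[0,1]$ with $\mathbb Eh(\bar Z)>h(\mathbb EZ)+J_n/2$. By continuity, some $z\in[0,1]$ has $h(z)=h(\mathbb EZ)+J_n/2$. Consider a class of two hypotheses. On every task, the first has a loss distributed as $Z$ and the second has the constant loss $z$. Then $\mathfrak R\le1/(2\sqrt{mn})$, which is at most $r$ for large $m$. By the law of large numbers, BMTL selects the second hypothesis with probability tending to one. That hypothesis has excess risk $J_n/2$.

**Proof of (c).** Apply Lemma 1 with $r=1/(2n)$, so that $\lambda=2nB$. Let $x=\mathbb E\bar Z$ and $\xi=\bar Z-x$. We may assume $0<x<1$, and we have $\mathbb E\xi^2\le v(x)/n$. We bound the contribution of each part of $h$ to $\mathbb Eh(\bar Z)-h(x)$.

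The part $h_0$ contributes at most $3B$. By (4), the part $h_2$ contributes at most $20B\sqrt{n/v(x)}\,\mathbb E|\xi|\le20B$. After subtracting the centered term $h_1'(x)\xi$, the part $h_1$ contributes at most
$$
\mathbb E\Big[|\xi|\Big(\frac{12\lambda|\xi|}{\sqrt{v(x)}}+\frac{4\lambda}{\sqrt n}\Big)\Big]\le\frac{16\lambda}n=32B.
$$
Thus $J_n\le55\,\Psi(1/(2n))$. The last assertion follows from (a), (b) and the monotonicity of $\Psi$. $\square$

### Proofs for Inequalities (2) and (3)

**Proof of (2).** By convexity, $h(R_i)-h(\hat R_i)\le h'(R_i)(R_i-\hat R_i)$. Ordinary symmetrization bounds the left side of (2) by
$$\frac2{mn}\mathbb E\sup_\Theta\sum_{i,j}\sigma_{ij}\,h'(R_i)\big(\ell_{ij}-\tfrac12\big).$$
Each summand is a $\sqrt2$-Lipschitz function of the vector $\big(\|h'\|_\infty\ell_{ij},\ \frac12\|h''\|_\infty R_i\big)$. Maurer (2016) bounds the Rademacher average of $L$-Lipschitz functions of vectors by $\sqrt2L$ times the average with an independent sign on every coordinate. By Jensen's inequality, $\mathbb E\sup_\Theta\sum_{i,j}\sigma_{ij}R_i\le mn\mathfrak R$. Separating the two coordinates gives (2). $\square$

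**Proof of (3).** Let $f_{ij}=f_i(\mathbf x^i_j;\Theta)$, assumed integrable, and let $\bar f_i=\mathbb Ef_{ij}$. The contraction inequality gives
$$mn\mathfrak R\le\rho\,\mathbb E\sup_\Theta\sum_i\sigma_i\sum_j\sigma_{ij}f_{ij},$$
since the extra signs $\sigma_i$ do not change the distribution. Condition on $(\sigma_{ij})$ and let $S_i=\{j:\sigma_{ij}=1\}$. Then
$$
\sum_j\sigma_{ij}f_{ij}=\Big[\sum_{j\in S_i}f_{ij}+|S_i^c|\bar f_i\Big]-\Big[\sum_{j\notin S_i}f_{ij}+|S_i|\bar f_i\Big]+\big(|S_i|-|S_i^c|\big)\bar f_i .
$$
Each bracket is a conditional expectation of $\sum_jf_{ij}$, so it contributes at most $mn\mathfrak S$ by Jensen's inequality. The coefficient of the last term is at most $n$ in absolute value. By contraction and Jensen's inequality, that term also contributes at most $mn\mathfrak S$. $\square$

### Generalization Bound for Linear Models

**Corollary 2.** *Let $h(z)=e^{z/T}$, $f_i(\mathbf x)=\langle\boldsymbol\theta_i,\mathbf x\rangle$ with $\|\mathbf x\|_2\le1$, and $\mathcal C=\{\Theta:\|\Theta\|_F\le\beta\}$. Let the loss be $\rho$-Lipschitz. With probability at least $1-\delta$, all $\Theta\in\mathcal C$ satisfy*
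$$
R_h(\Theta)\le\hat R_h(\Theta)+C\rho\nu\beta\sqrt{\frac{\min\{n,\,1+1/T\}}{mn}}+\nu\sqrt{\frac{\ln(1/\delta)}{2mn}} .
$$

**Proof.** By contraction and the Cauchy–Schwarz inequality,
$$
\mathfrak R\le\frac{\rho\beta}{mn}\Big(\sum_i\mathbb E\Big\|\sum_j\sigma_{ij}\mathbf x^i_j\Big\|_2^2\Big)^{1/2}\le\frac{\rho\beta}{\sqrt{mn}}.
$$
Now apply Theorem 1(a) with $\Psi(r)\le3\Phi(r)\le6\nu r\sqrt{\min\{n,1+1/T\}}$. $\square$
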